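# A maximum principle for quantum filtering with two homodyne detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether two homodyne detectors behind a beam splitter can outperform one ideal homodyne detector. For a bounded system driven by a single photon or by the vacuum, we prove that the time-integrated mean-square error of the measured quadratures is superharmonic in a complex parameter describing the beam splitter. By this criterion, one detector with a suitable phase is always at least as good as two. The underlying result holds for every field state of finite mean photon number: the relative entropy of its record from the vacuum record is plurisubharmonic in the measurement. For such states it also strengthens Lieb's bound on the Wehrl entropy. For a resonant two-level atom and a real wave packet, the cost of the beam splitter is found exactly.

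## 1. INTRODUCTION

The light leaving an open quantum system has two conjugate quadratures. An observer may send all of it to one homodyne detector, or may split it and measure a different quadrature in each arm. In either case a quantum filter [4] turns the photocurrents into estimates, whose quality depends on this choice.

Filters for a single-photon input were obtained by Gough, James, Nurdin and Combes [11]. Dong, Zhang and Amini [6], [7] placed a beam splitter of reflectivity $r^2$ and phase $\theta$ after the system and derived filters that use both of its outputs. In their simulations of a two-level atom, two homodyne detectors come close to the ideal case $r=0$. Can two detectors ever *beat* the ideal one? Data processing does not decide this, since the pair sees both quadratures and the ideal detector sees only one.

The comparisons known to us concern special families of states. Bolund and Mølmer [3] compare homodyne and heterodyne trajectories of a decaying emitter. Nha and Carmichael [18] ask whether homodyne detection is the best squeezed-state measurement for distinguishing two Gaussian states. Recent work treats the max-relative entropy of Gaussian pairs [22] and Fisher information near Gaussian states [13]. For classical signals in Gaussian noise, mutual information is concave in the signal-to-noise ratios [19]. The corresponding convexity of relative entropy fails for squeezed light (Remark 3.1).

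In this paper, we show that subharmonicity takes the place of convexity. The scheme of [6] is described by the point
$$\zeta=(1-2r^2)e^{2i\theta}$$
of the closed unit disc, whose boundary consists of the ideal homodyne measurements. For every field state of finite mean photon number, the relative entropy of the record from the vacuum record is subharmonic in $\zeta$ (Theorem 3.1). The state may be mixed, non-Gaussian and spread over infinitely many modes. For bounded systems, scored by the integrated error of the measured quadratures, it follows that two detectors never beat the best single one. After optimization over the phase, the balanced splitter is the worst choice (Theorem 3.2).

At $\zeta=0$ we obtain a lower bound on the Wehrl entropy by the phase average of the homodyne entropies (Theorem 3.3). For states of finite mean photon number, this strengthens Lieb's theorem [17] and derives it from the entropic uncertainty relation [1], [2]. Those two inequalities were compared on examples in [9]. Other refinements of Lieb's theorem use the von Neumann entropy [5] or the distance to coherent states [10]. For one mode, ours is an equality exactly on the pure Gaussian states. To our knowledge, these three theorems are new.

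Section 2 recalls the filter and the tools we need. Section 3 proves the results and solves the example of [6]. Section 4 concludes.

*Notation.* Adjoints are marked by $\dagger$ and complex conjugates by a bar. Logarithms are natural, and quadratures have vacuum variance one. We write $\partial_z,\partial_{\bar z}$ for Wirtinger derivatives and $dA$ for area measure. Physical expectations are denoted by $\mathbb E$, and expectations under the law of the vacuum record by $\mathbb E_0$. For $p\ge0$, $\mathrm{Ent}(p)=\mathbb E_0[p\log p]-\mathbb E_0[p]\log\mathbb E_0[p]$.

## 2. PRELIMINARY

### A. The Two-homodyne Filter

Let $G=(S,L,H)$ be a system with one field channel and bounded coefficients, driven by a photon with wave packet $\xi$. Put $w(t)=\int_t^\infty|\xi(s)|^2ds$ and fix $T$ with $w(T)>0$. Following [11], the photon is generated by a two-level ancilla. The extended system has vacuum input and coupling operator
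$$\tilde L_t=L+\lambda(t)S\sigma_-,\qquad \lambda=\xi/\sqrt w .$$
Thus $\|\tilde L_t\|$ is square integrable on $[0,T]$. Vacuum input to $G$ is the case $\lambda=0$, with any $T$.

Write $j_t$ for the Heisenberg evolution. The output field on $[0,T]$ has a state $\rho_T$ with mean photon number
$$N_T=\int_0^T\mathbb E[j_t(\tilde L_t^\dagger\tilde L_t)]\,dt<\infty .$$

This field meets the vacuum at a beam splitter and reaches two homodyne detectors with amplitudes $c_1=\sqrt{1-r^2}\,e^{i\theta}$ and $c_2=ire^{i\theta}$. Their records $Y_1,Y_2$ monitor the quadratures
$$X_t=e^{i\theta}\tilde L_t+e^{-i\theta}\tilde L_t^\dagger,\qquad P_t=ie^{i\theta}\tilde L_t-ie^{-i\theta}\tilde L_t^\dagger .$$
Let $\pi_t$ be the conditional expectation given both records. By [6, Theorem 3.2], the innovations
$$dW_1=dY_1-\sqrt{1-r^2}\,\pi_t(X_t)\,dt,\qquad dW_2=dY_2-r\,\pi_t(P_t)\,dt\tag{2.1}$$
form a standard two-dimensional Wiener process in the filtration of the records. In the notation of that theorem, $\pi_t(X_t)=K_{1,t}$ and $\pi_t(P_t)=iK_{2,t}$.

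We score the filter by its total error in estimating the signals in the two photocurrents:
$$J_T(r,\theta)=\int_0^T\mathbb E\Big[(1-r^2)\big(j_t(X_t)-\pi_t(X_t)\big)^2+r^2\big(j_t(P_t)-\pi_t(P_t)\big)^2\Big]dt .\tag{2.2}$$

### B. Diffusive Measurements of a Field State

Let $\mathsf F$ be the Fock space over $\mathbb C^n$ or $\ell^2$, with annihilation operators $a_j$. Its exponential vectors satisfy $\langle\mathcal E(f),\mathcal E(f')\rangle=e^{\langle f,f'\rangle}$. We identify $L^2[0,T]$ with $\ell^2$ through a real orthonormal basis $(e_j)$.

As in Wiseman and Diósi [23], measurements are labelled by the set $\mathcal U$ of complex symmetric matrices $U$ with operator norm $\|U\|\le1$. Under the vacuum law, the outcome is a centered complex Gaussian family with
$$\mathbb E_0[Z_j\bar Z_k]=\delta_{jk},\qquad \mathbb E_0[Z_jZ_k]=U_{jk}.$$
The map
$$\mathcal I_U\mathcal E(f)=\exp\Big(\sum_jf_jZ_j-\tfrac12f^TUf\Big)\tag{2.3}$$
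preserves inner products, so it extends to an isometry from $\mathsf F$ into $L^2$.

Let $\Psi\in\mathsf F\otimes\mathsf K$ purify a state $\rho$. Then $\mathcal I_U\Psi$ is a $\mathsf K$-valued random vector, and the outcome in the state $\rho$ has density $p=\|\mathcal I_U\Psi\|^2$ with respect to the vacuum law. Its relative entropy from that law is
$$D_\rho(U)=\mathbb E_0[p\log p].\tag{2.4}$$
We write $D_\Psi(U)$ for the same expression when $\Psi$ is not normalized, and put $N(\Psi)=\sum_j\|a_j\Psi\|^2$.

The scheme of subsection 2-A has this form. The beam splitter sends $\mathcal E(f)\otimes\mathcal E(0)$ to $\mathcal E(c_1f)\otimes\mathcal E(c_2f)$. In arm $k$, the Wiener–Itô isomorphism diagonalizes the measured quadratures and sends $\mathcal E(f)$ to $\exp(\int f\,dY_k-\frac12\int f^2dt)$. The product is (2.3) with
$$Z_j=\int_0^Te_j\,(c_1dY_1+c_2dY_2),\qquad U=(c_1^2+c_2^2)I=\zeta I .$$
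We abbreviate $\zeta I$ to $\zeta$.

### C. Tools from Gaussian Analysis

We use four standard facts.

**(G1)** Let a real centered Gaussian vector have a positive definite covariance $C(s)$ that is smooth in $s$. If $F$ is smooth with polynomially bounded derivatives, then $\frac d{ds}\mathbb E_0F=\frac12\sum_{k,l}\dot C_{kl}\,\mathbb E_0\partial_k\partial_lF$ [20].

**(G2)** For a standard real Gaussian vector and a locally Lipschitz, square integrable $f$, $\mathrm{Ent}(f^2)\le2\mathbb E_0|\nabla f|^2$ [12].

**(G3)** For $p,\ell\ge0$, Jensen's inequality gives $\mathbb E_0[p\ell]\le\mathrm{Ent}(p)+\mathbb E_0[p]\log\mathbb E_0[e^\ell]$.

**(G4)** For $2\le q<\infty$, the $L^2$ and $L^q$ norms are equivalent on the sum of the Wiener chaoses of order at most $k$, with constants depending only on $k$ and $q$ [15]. By Minkowski's inequality, the same holds for Hilbert-space-valued variables.

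## 3. MAXIMUM PRINCIPLE FOR MULTIPLE MEASUREMENTS

Subsection 3-A computes the second variation of the measurement for polynomial states, and subsection 3-B passes to general states. The filtering error, the Wehrl entropy and Rényi divergences are treated in subsections 3-C to 3-E, and the atom in subsection 3-F. Each result is stated at the end of its proof.

### A. Variation of the Measurement

Call $\Psi$ *polynomial* if $\Psi=\varphi(a_1^\dagger,\dots,a_n^\dagger)|0\rangle$ for a polynomial map $\varphi:\mathbb C^n\to\mathbb C^m\subset\mathsf K$. Expanding (2.3) in powers of $f$ gives
$$\mathcal I_U\Psi=\varphi_U(Z),\qquad\varphi_U=\exp\Big(-\tfrac12\sum_{j,k\le n}U_{jk}\partial_j\partial_k\Big)\varphi .\tag{3.1}$$
Only the $n\times n$ corner of $U$ enters, so we may take $U$ to be $n\times n$. Since $a_j\Psi$ corresponds to $\partial_j\varphi$ and $(\partial_j\varphi)_U=\partial_j\varphi_U$,
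$$\mathbb E_0\sum_j\|\partial_j\varphi_U(Z)\|^2=N(\Psi).\tag{3.2}$$

Let $F:\mathbb C^m\to\mathbb C$ be smooth in the real sense, with polynomially bounded derivatives, and put
$$\mathcal V(U)=\mathbb E_0F(\varphi_U(Z)).$$
This function is continuous on $\mathcal U$ and smooth where $\|U\|<1$. We differentiate it there along $U+zM$, with $M$ symmetric and $z\in\mathbb C$. Subscripts on $F$ denote Wirtinger derivatives, and repeated indices are summed.

Both the law of $Z$ and the polynomial $\varphi_U$ depend on $z$. By (G1) in complex coordinates, the law contributes to $\partial_z\mathcal V$ the term
$$\tfrac12M_{jk}\,\mathbb E_0\,\partial_j\partial_k(F\circ\varphi_U)=\tfrac12M_{jk}\,\mathbb E_0\big[F_a\,\partial_j\partial_k\varphi_U^a+F_{ab}\,\partial_j\varphi_U^a\,\partial_k\varphi_U^b\big].$$
By (3.1), $\partial_z\varphi_U=-\frac12M_{jk}\partial_j\partial_k\varphi_U$ and $\partial_z\overline{\varphi_U}=0$. The contribution of the polynomial therefore cancels the term containing $F_a$. The computation for $\partial_{\bar z}$ is the same, and we get
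$$\partial_z\mathcal V=\tfrac12\mathbb E_0[F_{ab}\,\tau^{ab}],\qquad\partial_{\bar z}\mathcal V=\tfrac12\mathbb E_0\big[F_{\bar a\bar b}\,\overline{\tau^{ab}}\big],\qquad\tau^{ab}=M_{jk}\,\partial_j\varphi_U^a\,\partial_k\varphi_U^b .\tag{3.3}$$

Now $\partial_z\mathcal V$ is itself a functional of the same type. Its polynomial map is $(\varphi,\partial_1\varphi,\dots,\partial_n\varphi)$, and its function is
$$(v,v_1,\dots,v_n)\mapsto\tfrac12F_{ab}(v)M_{jk}v_j^av_k^b .$$
This function is holomorphic in $v_1,\dots,v_n$. When the second formula in (3.3) is applied to it, only the derivatives in $\bar v$ survive. Hence
$$\partial_{\bar z}\partial_z\mathcal V=\tfrac14\mathbb E_0\big[F_{ab\bar c\bar d}\;\tau^{ab}\,\overline{\tau^{cd}}\big].\tag{3.4}$$

Take $F(v)=\chi(u)$ with $u=\|v\|^2$, so that $F_{ab}=\chi''(u)\bar v_a\bar v_b$. At a given point, choose orthonormal coordinates in which $v=(\sqrt u,0,\dots,0)$. As $\tau$ is symmetric, the integrand in (3.4) equals
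$$u^2\chi''''|\tau^{11}|^2+4u\chi'''\sum_b|\tau^{1b}|^2+2\chi''\sum_{a,b}|\tau^{ab}|^2 .$$
Collecting terms turns this into
$$(u^2\chi'')''\,|\tau^{11}|^2+4(u\chi'')'\sum_{b>1}|\tau^{1b}|^2+2\chi''\sum_{a,b>1}|\tau^{ab}|^2.\tag{3.5}$$
For $\chi=u\log u$, the three coefficients are $0$, $0$ and $2/u$. For $\chi=u^\alpha$ with $\alpha>1$, all three are positive.

These functions need not be smooth at $u=0$. We therefore call a polynomial vector *regular* if one component of $\varphi$ is a constant $\sqrt\varepsilon>0$. By (3.1), we then have $u\ge\varepsilon$ for every $U$, and the behavior of $\chi$ near zero is irrelevant.

For $\chi=u\log u$, formulas (3.3) and (3.2) also give
$$|\partial_z\mathcal V|\le\tfrac12\|M\|\,\mathbb E_0\Big[u^{-1}\sum_j|\langle\varphi_U,\partial_j\varphi_U\rangle|^2\Big]\le\tfrac12\|M\|N(\Psi).$$
The derivative in a real direction is $2\,\mathrm{Re}\,\partial_z\mathcal V$, and $\mathcal U$ is convex. We have proved the following.

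**Lemma 3.1.** *Let $\Psi$ be a regular polynomial vector. Then $D_\Psi$ is Lipschitz on $\mathcal U$ with constant $N(\Psi)$. For $\|U\|<1$,*
$$\partial_{\bar z}\partial_zD_\Psi(U+zM)\big|_{z=0}=\frac12\,\mathbb E_0\frac{\big\|\sum_{j,k}M_{jk}\,Q\partial_j\varphi_U\otimes Q\partial_k\varphi_U\big\|^2}{\|\varphi_U\|^2}\ \ge0,\tag{3.6}$$
*where $Q$ projects onto the orthogonal complement of $\varphi_U(Z)$. For $\alpha>1$, the function $\mathbb E_0\|\mathcal I_U\Psi\|^{2\alpha}$ is also subharmonic along complex lines in $\{\|U\|<1\}$.*

### B. States of Finite Mean Photon Number

Put $\|\Psi\|_*^2=\|\Psi\|^2+N(\Psi)$. Polynomial vectors are dense for this norm. We need an approximation of $D_\Psi(U)$ that is uniform in $U$.

For polynomial $\Psi$, write $Z=Rx$, where $x$ is a standard real Gaussian vector and $RR^\dagger=I$. The squared gradient of $x\mapsto\|\varphi_U(Rx)\|$ is at most $\sum_j\|\partial_j\varphi_U\|^2$. So (G2) and (3.2) give
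$$\mathrm{Ent}\big(\|\mathcal I_U\Psi\|^2\big)\le2N(\Psi).\tag{3.7}$$
By Fatou's lemma, this holds whenever $\|\Psi\|_*<\infty$.

Suppose that $\|\Psi\|_*,\|\Psi'\|_*\le c$, and set
$$d=\|\mathcal I_U(\Psi-\Psi')\|,\qquad m=\|\mathcal I_U(\Psi\oplus\Psi')\|,\qquad\ell=\log(1+m^2).$$
On $[0,m]$, the derivative of $s^2\log s^2$ has modulus at most $2(1+m+m\ell)$. Hence
$$|D_\Psi(U)-D_{\Psi'}(U)|\le2\,\mathbb E_0[d(1+m)]+2\big(\mathbb E_0[d^2\ell]\;\mathbb E_0[m^2\ell]\big)^{1/2}.$$
Put $c'=2+\log(1+2c^2)$. By (G3) and (3.7),
$$\mathbb E_0[d^2\ell]\le c'\|\Psi-\Psi'\|_*^2,\qquad\mathbb E_0[m^2\ell]\le2c'c^2 .$$
Applying the Cauchy–Schwarz inequality to the remaining term, we obtain
$$\sup_{U\in\mathcal U}|D_\Psi(U)-D_{\Psi'}(U)|\le C\,\|\Psi-\Psi'\|_*,\tag{3.8}$$
where $C$ depends only on $c$.

Let $\Psi$ purify a state $\rho$ of finite mean photon number, and take polynomial vectors $\Psi_k\to\Psi$ in $\|\cdot\|_*$. The vectors $\Psi_k\oplus k^{-1}|0\rangle$ are regular, and by (3.8) their functionals converge to $D_\rho$ uniformly on $\mathcal U$. Lipschitz bounds and subharmonicity pass to uniform limits. A disc $U+zM$ that touches the boundary of $\mathcal U$ is handled by considering $s(U+zM)$ and letting $s\uparrow1$. This gives the main result.

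**Theorem 3.1.** *Let $\rho$ be any state on $\mathsf F$ with finite mean photon number $N$.*

1. *For all $U,U'\in\mathcal U$, $\;|D_\rho(U)-D_\rho(U')|\le N\|U-U'\|$.*
2. *If $U+zM\in\mathcal U$ for all $|z|\le1$, then $z\mapsto D_\rho(U+zM)$ is continuous on the closed unit disc and subharmonic in its interior.*

On $n$ modes, Takagi's factorization writes each $U\in\mathcal U$ as $V\,\mathrm{diag}(z_1,\dots,z_n)V^T$, with $V$ unitary and $|z_j|\le1$. This is a passive interferometer followed by a two-homodyne scheme at each output. Applying the maximum principle to each $z_j$ in turn, we get the following.

**Corollary 3.1.** *For an $n$-mode state of finite mean photon number, the maximum of $D_\rho$ over $\mathcal U$ is attained by a passive interferometer followed by one ideal homodyne detector per mode.*

*Remark 3.1.* The function $D_\rho$ need not be convex. Take $\theta=0$ and a one-mode squeezed vacuum with axes at $45^\circ$ to the measured quadratures, so that both of these have variance $v>1$. The Gaussian formula for relative entropy gives
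$$D_\rho=\tfrac12(v-1)-\tfrac12\log\big(v-2r^2(1-r^2)(v-1)\big).$$
This is largest at $r^2=\frac12$. A beam splitter can thus beat both of its own limits $r=0$ and $r=1$. The better homodyne detector then has another phase.

### C. The Filtering Error

The link between filtering error and relative entropy is due to Duncan [8] in the classical case and to Tsang [21] in the quantum case. We derive the form that we need.

The drift in (2.1) is adapted to the records, and its norm is at most $2\|\tilde L_t\|$. Girsanov's theorem therefore applies and gives
$$2D_{\rho_T}(\zeta)=\int_0^T\mathbb E\big[(1-r^2)\pi_t(X_t)^2+r^2\pi_t(P_t)^2\big]dt .$$
Direct expansion shows that
$$(1-r^2)X_t^2+r^2P_t^2=\tilde L_t^\dagger\tilde L_t+\tilde L_t\tilde L_t^\dagger+\zeta\tilde L_t^2+\bar\zeta\tilde L_t^{\dagger2}.\tag{3.9}$$
Since the estimation error is orthogonal to the estimate,
$$J_T(r,\theta)=A_T+2\,\mathrm{Re}(\zeta B_T)-2D_{\rho_T}(\zeta),\tag{3.10}$$
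where
$$A_T=\int_0^T\mathbb E\,j_t(\tilde L_t^\dagger\tilde L_t+\tilde L_t\tilde L_t^\dagger)\,dt,\qquad B_T=\int_0^T\mathbb E\,j_t(\tilde L_t^2)\,dt$$
do not depend on the measurement.

By Theorem 3.1, $J_T$ is continuous and superharmonic in $\zeta$. It therefore dominates the Poisson integral of its boundary values. Its minimum and its mean over a circle $|\zeta|=\mathrm{const}$ do not increase with the radius. Writing the Poisson kernel in terms of $r$ and the boundary point $e^{2i(\theta+\phi)}$, and using $|\zeta-e^{2i\theta}|=2r^2$ in the Lipschitz bound, we obtain the answer to our question.

**Theorem 3.2.** *Let $G$ have bounded coefficients and be driven by the vacuum, or by a single photon with $w(T)>0$. Then the error (2.2) is superharmonic in $\zeta=(1-2r^2)e^{2i\theta}$, and the following hold.*

1. *For $0<r<1$,*
$$J_T(r,\theta)\ \ge\ \frac1\pi\int_{-\pi/2}^{\pi/2}\frac{r^2(1-r^2)\,J_T(0,\theta+\phi)}{r^4\cos^2\phi+(1-r^2)^2\sin^2\phi}\,d\phi\ \ge\ \min_\phi J_T(0,\phi).\tag{3.11}$$
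2. *The minimum and the mean of $J_T(r,\theta)$ over $\theta$ are nondecreasing in $r^2\in[0,\frac12]$ and symmetric under $r^2\mapsto1-r^2$.*
3. *$|J_T(r,\theta)-J_T(0,\theta)|\le4r^2(N_T+|B_T|)$.*

*Remark 3.2.* The middle term of (3.11) is the error of one detector whose phase is drawn at random before the experiment, from a law that does not depend on the system. Under this law, $e^{2i(\theta+\phi)}$ has mean $\zeta$. By (3.9), the two schemes therefore have the same mean signal power to estimate. Each is scored on the quadratures that it measures, and no claim is made about an arbitrary fixed observable.

### D. The Wehrl Entropy

Let $\rho$ be an $n$-mode state with mean photon number $N<\infty$. Its Husimi function is $Q_\rho(y)=\langle y|\rho|y\rangle$, where $|y\rangle$ is a coherent state. Its Wehrl entropy is
$$S_W=-\pi^{-n}\int_{\mathbb C^n}Q_\rho\log Q_\rho .$$
Let $h_\theta$ be the joint differential entropy of the quadratures $e^{i\theta}a_j+e^{-i\theta}a_j^\dagger$, $j\le n$.

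At $U=0$, we have $e^{-|y|^2}p(y)=Q_\rho(\bar y)$. At $U=e^{2i\theta}I$, the total second moment of the measured quadratures has phase average $n+2N$. Consequently
$$D_\rho(0)=n+N-S_W,\qquad\frac1\pi\int_0^\pi D_\rho(e^{2i\theta})\,d\theta=N+\frac n2\log(2\pi e)-\frac1\pi\int_0^\pi h_\theta\,d\theta .$$
Let $\Gamma(\Psi)$ be the boundary mean of $D_\Psi$ minus its value at the center. Theorem 3.1 gives $\Gamma\ge0$. We now determine when $\Gamma=0$ for $n=1$.

*Step 1: a lower bound for $\Gamma$.* Write $\Psi=\sum_k|k\rangle\otimes v_k$, and define $H_k$ by $\sum_kH_k(y,\zeta)s^k/k!=e^{sy-\zeta s^2/2}$. Cauchy's estimate on the circle $|s|=\sqrt k$ gives, for $k\ge1$,
$$|H_k(y,\zeta)|/\sqrt{k!}\le2k^{1/4}e^{\sqrt k|y|-(1-|\zeta|)k/2}.$$
So $\psi(y,\zeta)=\sum_kH_k(y,\zeta)v_k/\sqrt{k!}$ converges locally uniformly for $y\in\mathbb C$ and $|\zeta|<1$. It is holomorphic and satisfies
$$\mathcal I_\zeta\Psi=\psi(Z,\zeta),\qquad\partial_\zeta\psi=-\tfrac12\partial_y^2\psi .\tag{3.12}$$

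Let $q_\zeta>0$ be the vacuum density of $Z$. With $\psi'=\partial_y\psi$, put
$$\delta=\|\psi\|^2\|\psi'\|^2-|\langle\psi,\psi'\rangle|^2,\qquad I_\varepsilon(\zeta)=\int_{\mathbb C}\frac{(\delta+\varepsilon\|\psi'\|^2)^2}{(\|\psi\|^2+\varepsilon)^3}\,q_\zeta\,dA(y).$$
For polynomial $\Psi$, formula (3.6) for $\Psi\oplus\sqrt\varepsilon|0\rangle$ reads $\partial_{\bar\zeta}\partial_\zeta D=\frac12I_\varepsilon$. We apply Green's formula to the truncations of a general $\Psi$, and then use (3.8) and Fatou's lemma:
$$\Gamma\big(\Psi\oplus\sqrt\varepsilon|0\rangle\big)\ge\frac1\pi\int_{|\zeta|<1}I_\varepsilon(\zeta)\log\frac1{|\zeta|}\,dA(\zeta).$$
Assume that $\Gamma(\Psi)=0$. By (3.8), the left side tends to zero with $\varepsilon$. Hence $\liminf_{\varepsilon\to0}I_\varepsilon(\zeta)=0$ for almost every $\zeta$.

*Step 2: purity.* For such a $\zeta$, Fatou's lemma gives $\delta=0$ wherever $\psi\ne0$. There $\psi'$ is parallel to $\psi$. So $\psi(\cdot,\zeta)$ takes its values in a single line, locally and hence everywhere. Since $\mathcal I_\zeta$ is injective, $\rho$ is pure, and we may take $\psi$ to be scalar.

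*Step 3: absence of zeros.* Near a simple zero $y_0$ of $\psi(\cdot,\zeta)$, use $\psi$ as the integration variable. Since
$$\int_{\mathbb C}\frac{\varepsilon^2}{(|y|^2+\varepsilon)^3}\,dA=\frac\pi2,\tag{3.13}$$
we find $\liminf I_\varepsilon(\zeta)\ge\frac\pi2|\psi'(y_0,\zeta)|^2q_\zeta(y_0)>0$. A simple zero persists when $\zeta$ is perturbed. Thus $\psi(\cdot,\zeta)$ has no simple zero for any $\zeta$.

Suppose that $\psi$ vanishes somewhere. Choose a zero whose multiplicity $m\ge2$ in $y$ is the least over all $\zeta$. By Rouché's theorem and minimality, it continues to a single zero $y(\zeta)$ of multiplicity $m$ for nearby $\zeta$. The function $y(\zeta)=(2\pi im)^{-1}\oint y\,\psi'/\psi\,dy$ is holomorphic. Differentiating $\partial_y^{m-2}\psi(y(\zeta),\zeta)=0$ and using (3.12) gives $\partial_y^m\psi(y(\zeta),\zeta)=0$, a contradiction.

So the Bargmann function $\psi(\cdot,0)$ has no zeros, and its modulus is at most $e^{|y|^2/2}$. As in Hudson's argument [14], Hadamard's theorem makes it the exponential of a polynomial of degree at most two. Hence $\rho$ is Gaussian.

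Conversely, a pure Gaussian state with principal variances $e^{\pm2s}$ has $S_W-1=\log\cosh s$. This equals the phase average of $\frac12\log(e^{2s}\cos^2\theta+e^{-2s}\sin^2\theta)$, so $\Gamma=0$.

Finally, the entropic uncertainty relation [1], [2] states that $h_\theta+h_{\theta+\pi/2}\ge n\log(2\pi e)$. We arrive at the following theorem.

**Theorem 3.3.** *Every $n$-mode state of finite mean photon number satisfies*
$$S_W-n\ \ge\ \frac1\pi\int_0^\pi h_\theta\,d\theta-\frac n2\log(2\pi e)\ \ge\ 0 .\tag{3.14}$$
*For $n=1$, the first inequality is an equality if and only if the state is pure and Gaussian.*

*Remark 3.3.* Lieb's theorem [17] is the statement $S_W\ge n$. By (3.14), its deficit is at least half the phase-averaged deficit of the entropic uncertainty relation. Squeezed states show that the factor one half is optimal.

### E. Rényi Divergences

Put $D^\alpha_\rho(\zeta)=(\alpha-1)^{-1}\log\mathbb E_0[p^\alpha]$. For $\alpha>1$, Lemma 3.1 and the maximum principle give
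$$\|\mathcal I_\zeta\Psi\|_{L^{2\alpha}}\le\sup_{|z|=1}\|\mathcal I_z\Psi\|_{L^{2\alpha}}\tag{3.15}$$
for regular polynomial $\Psi$. By (G4), this extends to all vectors with bounded photon number.

For arbitrary $\Psi$, let $\hat N$ be the number operator. Let $\Psi_k$ be the average of $e^{i\phi\hat N}\Psi$ against the $k$th Fejér kernel. Then $\Psi_k$ has at most $k$ photons, and $\Psi_k\to\Psi$. By (2.3), $\mathcal I_ze^{i\phi\hat N}\Psi$ has the same law as $\mathcal I_{e^{2i\phi}z}\Psi$. Minkowski's inequality shows that the right side of (3.15) is no larger for $\Psi_k$ than for $\Psi$. Fatou's lemma now gives (3.15) for $\Psi$.

For $0<\alpha<1$, a centered Gaussian variable of variance $v\to\infty$ has divergence $\frac{\alpha}{2(1-\alpha)}\log v+O(1)$ from a standard one. A one-mode thermal state with mean photon number $N$ gives one such variable, with $v=2N+1$, when $|\zeta|=1$. It gives two independent ones, with $v=N+1$, when $\zeta=0$. For large $N$, the balanced splitter wins.

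**Proposition 3.1.** *For $\alpha>1$, every state $\rho$ and every $|\zeta|\le1$,*
$$D^\alpha_\rho(\zeta)\le\sup_{|z|=1}D^\alpha_\rho(z).$$
*For each $\alpha\in(0,1)$, this fails for some one-mode thermal state.*

*Remark 3.4.* Varying a Gaussian measure together with a complex heat flow, as in (3.3), is familiar from complex hypercontractivity [16]. The additional step here is the second differentiation (3.4), in the conjugate direction.

### F. The Two-level Atom

We return to the example simulated in [6]. Let $S=I$, $H=0$ and $L=\sqrt\kappa\,|g\rangle\langle e|$ with $\kappa>0$, and start the atom in $|g\rangle$. Let $\xi$ be real, with $w(t)>0$ for all $t$. This includes the Gaussian pulse of [6].

The excited amplitude $a$ and the outgoing wave packet are real and satisfy
$$\dot a=-\tfrac\kappa2a-\sqrt\kappa\,\xi,\qquad a(0)=0,\qquad\xi_{\rm out}=\xi+\sqrt\kappa\,a .$$
At time $t$, the excitation is in the atom, in the future input or in the past output. The last alternative has probability
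$$m_t=\int_0^t\xi_{\rm out}^2\,ds=1-a(t)^2-w(t),$$
which tends to one. Applying (2.3) to these three orthogonal terms gives the density of the record and the conditional excitation probability:
$$p_t=1-m_t+m_t\big[(1-r^2)x_1^2+r^2x_2^2\big],\qquad P_e^c(t)=\frac{a(t)^2}{p_t}.\tag{3.16}$$
Here $\sqrt{m_t}\,x_k=\int_0^t\xi_{\rm out}\,dY_k$, and $x_1,x_2$ are independent standard Gaussian variables under the vacuum law.

Only one excitation is present, so $B_T=0$. By dominated convergence, $D_{\rho_T}(\zeta)$ tends to the radial function
$$D(\zeta)=\mathbb E_0\big[|Z|^2\log|Z|^2\big],$$
where $Z$ is a single variable with $\mathbb E_0Z^2=\zeta$. This is the case $\psi(y)=y$ of subsection 3-D. By (3.13), the regularized Laplacian $2I_\varepsilon$ converges locally uniformly to
$$\pi q_\zeta(0)=(1-|\zeta|^2)^{-1/2}.$$
At the center, $|Z|^2$ is exponentially distributed, so $D(0)=1-\gamma$, where $\gamma$ is Euler's constant. Integrating the radial Laplacian twice gives
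$$D(\zeta)=2-\gamma-s+\log\frac{1+s}2,\qquad s=\sqrt{1-|\zeta|^2}=2r\sqrt{1-r^2}.$$
Together with (3.10), this determines the excess error.

Next, let $f$ be continuous and convex on $[0,1]$. Then
$$\mathbb E f(P_e^c(t))=\mathbb E_0\big[p_t\,f(a(t)^2/p_t)\big].$$
The integrand is convex in $p_t$, and $p_t$ is affine in $r^2$. The expectation is therefore convex in $r^2$. Exchanging $x_1$ and $x_2$ shows that it is symmetric about $r^2=\frac12$. We obtain the following.

**Theorem 3.4.** *For the resonant atom above, with any $\kappa>0$ and any real wave packet with $w>0$,*
$$\lim_{T\to\infty}\big[J_T(r,\theta)-J_T(0,\theta)\big]=2\big[s-\log(1+s)\big],\qquad s=2r\sqrt{1-r^2}.$$
*Moreover, for every $t$ and every continuous convex $f$, $\mathbb Ef(P_e^c(t))$ is nonincreasing in $r^2\in[0,\frac12]$.*

*Remark 3.5.* The balanced splitter in Fig. 6(b) of [6] thus costs exactly $2(1-\log2)\approx0.614$ relative to Fig. 6(a), for every such pulse. As $r\to0$, the cost is $4r^2+O(r^3)$, so the constant in Theorem 3.2(3) is optimal. Taking $f(x)=x^2-x$ shows that, in this example, the ideal detector also estimates the excitation itself at least as well at every time.

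## 4. CONCLUSIONS

We have shown that the relative entropy of a diffusive record from the vacuum record is plurisubharmonic in the measurement, for every state of finite mean photon number. For the filter of [6] with a bounded system, two homodyne detectors therefore never beat the best single one in the integrated error of the measured quadratures. The same principle gives a lower bound on the Wehrl entropy, which for one mode is attained exactly by the pure Gaussian states.

Two questions remain open. The first is to find all cases of equality in (3.14) for several modes. The second concerns the other scheme of [6], with one homodyne detector and one photon counter. Our argument does not apply to its splitting ratio, and we do not know whether a comparable principle holds there.
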